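# WORST-CASE COMPLEXITY OF THE WEIGHTED LEAST *p*th METHOD FOR MINIMAX OPTIMIZATION WITH FIXED EXPONENT AND LEVEL

Claude

*Autonomous unpublished manuscript*

Charalambous proved that reweighting the least $p$th function converges linearly near a nondegenerate minimax solution when only the active functions are used. We add a safeguard and bound the total number of minimizations for $m$ functions. The exponent $p>1$ and the level are fixed, the level lies below the optimal value, and minimizations are exact.

Suppose that the least $s$th function is exact for some $s\in[1,p)$, put $P=p/s$, and fix $b>0$. Then the optimal value is bracketed to relative accuracy $\epsilon\ge m^{b-1}$ in $O((m\epsilon^{1-P})^{1/P})$ minimizations, without convexity. For convex problems, a solution of relative accuracy $\epsilon\ge m^{b-1/2}$ is found in $O((m\epsilon^{1-p})^{1/(p+1)})$ minimizations. Both bounds assume $s\epsilon\le1/3$, with $s=1$ in the convex case.

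Up to factors depending on $p,s,b$, both bounds are optimal among methods that choose the weights and observe only minimizers and function values. The first lower bound is for deterministic methods, and the second also covers randomized ones. Under Charalambous' assumptions, with a sufficiently large penalty parameter, the safeguard is used only finitely often and his linear rate is retained.

*Key words:* Minimax Optimization, Least $p$th Optimization, Multiplier Methods, Oracle Complexity.

## 1. Introduction

We study the problem

$$\underset{x\in X}{\text{minimize}}\quad F(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$

where $X\subseteq\mathbf R^n$ is closed and convex. Bandler and Charalambous [3] replaced $F$ by a least $p$th function with a level $\xi$. That function becomes ill-conditioned as $p\to\infty$ or as $\xi$ approaches the optimal value $F^*$.

Charalambous [6] introduced weights so that $p$ and $\xi$ could stay fixed. His main result [6, Theorem 2] says that one update multiplies the error in the weights by at most $c_0/\sigma$, where $\sigma=(p-1)/(F^*-\xi)$ for levels below $F^*$. It assumes linear independence, strict complementarity, second order sufficiency, Lipschitz Hessians and knowledge of the active functions. It is also local.

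R.A. Polyak [18] obtained related estimates for other smoothings. Tseng and Bertsekas [20] analysed the exponential multiplier method globally for convex programs. Fernández and Solodov [9] proved local convergence of the quadratic augmented Lagrangian method under second order sufficiency alone. These results do not say how many least $p$th minimizations are needed.

The purpose of this paper is to answer that question with one algorithm that uses all $m$ functions and starts from equal weights.

* Theorem 1 bounds the number of minimizations assuming only exactness at some exponent $s<p$, and gives a better bound for convex problems.
* Theorem 2 applies this on a small ball about a point satisfying the strong second order condition, for large $\sigma$. It needs neither linear independence nor strict complementarity.
* Theorem 3 shows that, under the assumptions of [6] and for large $\sigma$, the algorithm eventually becomes that of [6], with ratio $c_0/\sigma$.
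* Theorems 4 and 5 give lower bounds that match Theorem 1 in the ranges stated in the abstract.

The closest global bounds known to us concern linear Chebyshev approximation with $p=2$, where the iteration of [6] is Lawson's [11, 19]. Following Christiano et al. [7], Ene and Vladu [8] obtained $O(m^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log m)$ weighted least squares solves. Carmon et al. [4] obtained $m^{1/3}\epsilon^{-2/3}$ linear solves, up to logarithms. In this special case our bound is $O(m^{1/3}\epsilon^{-1/3})$ for $m^{b-1/2}\le\epsilon\le1/3$.

Bounds in terms of $n$, namely $n^{1/3}\epsilon^{-2/3}$ [10, 15] and $n^{1/2}$ [12] up to logarithms, remain smaller when $m$ is sufficiently large compared with $n$. Adil et al. [1] reduce linear regression in higher norms to smoothed $p$-norm problems, with an exponent of $m$ that tends to $1/(p+1)$. Their oracle differs from ours.

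## 2. Notations and assumptions

### 2.1. Notations

* $x^*$ is a solution of (1), $F^*=F(x^*)$, $B^*=\{i\mid f_i(x^*)=F^*\}$ and $\nabla f_i^*=\nabla f_i(x^*)$.
* $g_i(x)=\max\{f_i(x)-\xi,0\}$, $M(x)=F(x)-\xi$, $M^*=F^*-\xi$ and $\sigma=(p-1)/M^*$.
* $\mathcal S$ is the unit simplex of $\mathbf R^m$, and $\mathbf 1$ is the vector of ones.
* An *$\epsilon$-bracket* is a pair of numbers with $\underline M\le M^*\le\overline M\le e^\epsilon\underline M$.
* An *$\epsilon$-solution* is a point $x\in X$ with $M(x)\le e^\epsilon M^*$.

### 2.2. Assumptions

Throughout, $m\ge2$, the $f_i$ are continuous, and $p>1$ and $\xi<F^*$ are fixed. Every subproblem has a minimizer, and one is computed exactly. The global results use one of two conditions.

**(E$_s$)** For a given $s\in[1,p)$ there is $u^*\in\mathcal S$ with $\sum_i u_i^*g_i(x)^s\ge(M^*)^s$ for all $x\in X$.

**(C)** The $f_i$ are convex. In this case we always take $s=1$.

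Condition (E$_s$) says that the weighted least $s$th function is exact. It is the kind of conclusion reached in [6, Theorem 1]; see also Li [13]. We write

$$P=p/s,\qquad \kappa=P/(P-1).$$

The local results use some or all of the following conditions, taken from [6].

(a) The point $x^*$ is interior to $X$, and the $f_i$ are twice continuously differentiable near it.

(b) The vectors $(-1,\nabla f_i^*)$, $i\in B^*$, are linearly independent.

(c) The vector $u^*$ in (d) has $u_i^*>0$ for all $i\in B^*$.

(d) There is $u^*\in\mathcal S$, supported on $B^*$, with $\sum_i u_i^*\nabla f_i^*=0$. The matrix $H=\sum_i u_i^*\nabla^2f_i(x^*)$ is positive definite on $\{v\mid v^{\mathrm T}\nabla f_i^*=0\text{ whenever }u_i^*>0\}$.

When (c) holds, (d) is the second order condition of [6].

## 3. Charalambous' iteration [6]

For $\xi<F^*$, the weighted least $p$th function and its minimum value are

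$$U(x,u)=\Big(\sum_i u_ig_i(x)^p\Big)^{1/p},\qquad \ell(u)=\min_{x\in X}U(x,u),\qquad u\in\mathcal S.$$

We have $\ell(u)\le U(x^*,u)\le M^*$. A *minimization* is the computation of a minimizer $x$ of $U(\cdot,u)$ on $X$. The update of [6] is

$$u_i^+=\frac{u_ig_i(x)^{p-1}}{\sum_j u_jg_j(x)^{p-1}}.\tag{2}$$

## 4. The safeguarded iteration

### 4.1. An example and the main ideas

Take $X=\mathbf R$, $p=2$, $\xi=0$ and

$$f_1=|9x|,\qquad f_2=|x-2|,\qquad f_3=|2x+1|.$$

The solution is $x^*=1/5$, with $F^*=9/5$, and (a)–(d) hold. Equal weights give $x=0$, so (2) gives $u=(0,2/3,1/3)$. The next minimizer is $x=1/3$, where $F=3$, and the iteration stays there. Such loss of weights is familiar from Lawson's algorithm [19].

Our safeguard compares $M^*$ with a target $\tau$. Each function has a score recording its accumulated excess over $\tau$, and its weight depends on that score, as in potential-based averaging [5]. A large function value forces a short step. The idea of charging such steps to an increase of the minimum value is due to Christiano et al. [7]. Lemma 3 below extends the estimate of Ene and Vladu [8, Lemma 4.3]. Weights that may decrease appear in [2, 14].

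What we add is the shape of the weight function and the accompanying step rule. A function whose score is below zero by about $a$ receives weight $a^{-P}$. It may then take a scaled value as large as $Ra$ in a step of length $1/R$. If it limits the step, its weighted $P$th power is at least $R^P$, whatever $a$ is. Since $a^{-P}$ is integrable, no lower cutoff on the weights is needed.

### 4.2. The test

Fix $\rho\ge e^{2\kappa}$ and define

$$a(t)=1+\frac{\max\{-t,0\}}{\kappa},\qquad
\varphi(t)=\begin{cases}a(t)^{-\kappa},&t\le0,\\ \rho^{\,t},&t\ge0,\end{cases}\qquad w(t)=\varphi(t)^{P-1},$$

$$D=\frac{\log(m\kappa\log\rho)}{(P-1)\log\rho}.$$

Given a target $\tau>0$ and a tolerance $\delta>0$, put $T=D/(s\delta)$.

(T1) Set $t^1=0\in\mathbf R^m$ and $r=1$.

(T2) Put $w_i^r=w(t_i^r)$ and $u^r=w^r/\sum_iw_i^r$. Let $x^r$ minimize $U(\cdot,u^r)$, and set
$$y_i^r=(g_i(x^r)/\tau)^s,\qquad d_r=\sum_iw_i^r\big(1-(y_i^r)^P\big).$$

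(T3) If $d_r\le0$, stop. In this case $\ell(u^r)\ge\tau$.

(T4) Set
$$R_r=\max\Big\{\rho,\ \max_i\frac{y_i^r}{a(t_i^r)}\Big\},\qquad \alpha_r=\frac1{R_r},$$
$$t^{r+1}=t^r+\alpha_r(y^r-\mathbf 1),\qquad T_r=\sum_{j\le r}\alpha_j.$$

(T5) If $T_r<T$, increase $r$ and go to (T2). Otherwise put $\lambda_j=\alpha_j/T_r$ and return
$$\beta=\max_i\Big(\sum_j\lambda_jg_i(x^j)^s\Big)^{1/s},\qquad \bar x=\sum_j\lambda_jx^j.$$

Under (E$_s$), averaging with $u^*$ gives $\beta\ge M^*$. Under (C), we have $\beta\ge M(\bar x)\ge M^*$. We call step $r$ *short* if $R_r>\rho$.

### 4.3. The algorithm

The algorithm records the largest value $\underline M=\ell(\hat u)$ found so far, with its weights $\hat u$. It also records the smallest upper bound $\overline M$ found so far, with its point $\hat x$. The upper bounds considered are the values $M(x)$ at computed minimizers and the values $\beta$, the latter with the point $\bar x$. Put $\Gamma=(\log m)/p$.

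(A1) Make one minimization with $u=\mathbf 1/m$. This gives $0<\overline M\le e^\Gamma\underline M$.

(A2) *Run.* Start from $u^0=\hat u$. For $j=0,1,\dots$, let $x^j$ minimize $U(\cdot,u^j)$. If
$$M(x^j)\le\exp(2^{-j}\Gamma)\,U(x^j,u^j),\tag{3}$$
compute $u^{j+1}$ by (2) and continue. Otherwise go to (A3).

(A3) *Test.* Put $\delta=\frac13\log(\overline M/\underline M)$. If $\delta=0$, stop. Otherwise apply the test with $\tau=e^\delta\underline M$ and return to (A2).

## 5. Global results

Let $\Phi(t)=\int_{-\infty}^tw(v)\,dv$. Since $\kappa(P-1)=P$, we have $w\ge a^{-P}$, with equality for $t\le0$. Also $\Phi(0)=\kappa/(P-1)=\kappa^2/P$.

**Lemma 1.** *Let $R\ge\rho$, $0\le y\le Ra(t)$, $t^+=t+(y-1)/R$ and $\vartheta=\varphi(t^+)/\varphi(t)$. Then:*

(i) *$\vartheta$ lies between $1$ and $y$.*

(ii) *$\Phi(t^+)-\Phi(t)\le w(t)(y^P-1)/(PR)$.*

(iii) *If $y=Ra(t)$, then $\vartheta\ge2$ and $w(t)y^P\ge R^P$, and (ii) remains true when $R^{P-1}/(4P)$ is subtracted from its right side.*

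**Proof.** The function $\psi=\log\varphi$ is convex and increasing, with right derivative between $1/a(t)$ and $\log\rho$. Write $a=a(t)$.

(i) If $y\le1$, then
$$0\ge\log\vartheta\ge(y-1)(\log\rho)/R\ge y-1\ge\log y.$$

If $y>1$, then $\vartheta\ge1$. The function $v\mapsto\psi(t+(v-1)/R)-\psi(t)-\log v$ is convex and vanishes at $1$. It therefore suffices to show that it is nonpositive at $v=Ra$. This follows from
$$\psi(t+a)-\psi(t)\le\log(\rho a).$$
For $t\ge0$ this is an equality. For $t<0$ we have $t+a=1+t/P$ and $a(t/P)=1+(a-1)/P\ge a^{1/P}$. Hence
$$\psi(t+a)-\psi(t)\le\log\rho+\kappa\log\frac{a}{a(t/P)}\le\log\rho+\log a.$$

(ii) We have
$$\Phi(t^+)-\Phi(t)=\frac1R\int_1^yw\big(t+(v-1)/R\big)\,dv.\tag{4}$$
By (i), the integrand is at most $w(t)v^{P-1}$ for $1\le v\le y$, and at least $w(t)v^{P-1}$ for $y\le v\le1$. Both cases give (ii).

(iii) Here $y\ge\rho\ge e^2$. Thus $\log\vartheta\ge(y-1)/(Ra)=1-1/y\ge\log2$. The bound $w(t)y^P\ge R^P$ follows from $w\ge a^{-P}$.

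By (i) and the convexity of $\psi$, the integrand in (4) is at most $w(t)y^{(P-1)(v-1)/(y-1)}$. Since $(P-1)\log y\ge2P$, the integral is at most
$$w(t)\frac{(y-1)(y^{P-1}-1)}{(P-1)\log y}\le w(t)\frac{y^P-1}{2P}.$$
This improves (ii) by at least $w(t)(y^P-1)/(2PR)\ge R^{P-1}/(4P)$. ∎

**Lemma 2.** *If the first $N$ steps of a test reach (T4), then*
$$\sum_{r\le N}\alpha_rd_r\le\kappa^2m,\qquad
\sum_{r\le N,\ r\text{ short}}R_r^{P-1}\le4\kappa^2m,\qquad \max_it_i^{N+1}\le D.$$
*If the test stops in (T5), then $\beta\le e^\delta\tau$.*

**Proof.** In a short step, Lemma 1(iii) applies to at least one index. Summing Lemma 1 over $i$ and $r$ gives
$$\sum_i\Phi(t_i^{N+1})+\frac1P\sum_r\alpha_rd_r+\frac1{4P}\sum_{r\text{ short}}R_r^{P-1}\le m\Phi(0).$$
All terms on the left are nonnegative, which proves the first two bounds.

For $t\ge0$,
$$\Phi(t)=\Phi(0)+\frac{w(t)-1}{(P-1)\log\rho}.$$
So $\Phi(t)\le m\Phi(0)$ implies $w(t)\le m\kappa\log\rho$, that is, $t\le D$.

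Finally, at a stop in (T5),
$$\sum_j\lambda_jy_i^j=1+t_i^{N+1}/T_N\le1+s\delta\le e^{s\delta}.\qquad∎$$

**Lemma 3.** *Under (C), consecutive minimizations of a test satisfy $d_{r+1}\le d_r$. If step $r$ is short, then $d_r-d_{r+1}\ge(p-1)R_r^p/4$.*

**Proof.** Write $w_i,y_i$ for $w_i^r,y_i^r$, and put $y'=y^{r+1}$. Then $w_i^{r+1}=w_i\vartheta_i^{p-1}$, with $\vartheta_i$ as in Lemma 1.

Convexity of the $g_i$ and optimality of $x^r$ give
$$\sum_iw_i\big(y_i+v(y_i'-y_i)\big)^p\ge\sum_iw_iy_i^p\qquad(0\le v\le1).$$
Differentiating at $v=0$, we get $\sum_iw_iy_i^{p-1}y_i'\ge\sum_iw_iy_i^p$.

The tangent to the $p$th power at $y_i/\vartheta_i$ gives
$$\vartheta_i^{p-1}(y_i')^p\ge p\,y_i^{p-1}y_i'-(p-1)y_i^p/\vartheta_i.$$
Combining the two inequalities,
$$\begin{aligned}
d_r-d_{r+1}&\ge\sum_iw_i\Big[(p-1)y_i^p\Big(1-\frac1{\vartheta_i}\Big)-(\vartheta_i^{p-1}-1)\Big]\\
&=(p-1)\sum_iw_i\int_1^{\vartheta_i}\frac{y_i^p-v^p}{v^2}\,dv.
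\end{aligned}$$
Each integral is nonnegative by Lemma 1(i).

In a short step, some index has $2\le\vartheta_i\le y_i$, $y_i\ge4$ and $w_iy_i^p\ge R_r^p$. Its integral is at least $(y_i^p-2^p)/2\ge y_i^p/4$. ∎

From now on, **$k=1$ under (E$_s$), and $k=2$ under (C).**

**Lemma 4.** *A test makes at most $2+\rho T+4\kappa^2(mT^{P-1})^{1/(P+k-1)}$ minimizations.*

**Proof.** Suppose that it makes at least $N\ge3$ minimizations, and consider the steps $r\le N-2$. Their lengths $\alpha_r$ sum to less than $T$, so at most $\rho T$ of them are not short. Let $N_0$ be the number of short ones.

For $k=1$, Hölder's inequality and Lemma 2 give
$$N_0\le\Big(\sum_{\text{short}}R_r^{P-1}\Big)^{1/P}\Big(\sum_{\text{short}}R_r^{-1}\Big)^{(P-1)/P}\le(4\kappa^2mT^{P-1})^{1/P}.$$

For $k=2$, we have $d_{N-1}>0$. Summation by parts and Lemma 2 give
$$\sum_{r\le N-2}(d_r-d_{r+1})T_r=\sum_{r\le N-2}\alpha_r(d_r-d_{N-1})\le\kappa^2m.$$
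Moreover,
$$\sum_{r\le N-2}\alpha_rT_r^{-1/p}\le\int_0^Tv^{-1/p}\,dv=\kappa T^{1-1/p}.$$
By Lemma 3 all the decrements are nonnegative, and each short step satisfies
$$(\alpha_rT_r^{-1/p})^p\,(d_r-d_{r+1})T_r\ge\frac{p-1}4\ge\frac1{4\kappa}.$$
Take $(p+1)$th roots, sum over the short steps and apply Hölder's inequality. This gives
$$N_0^{p+1}\le4\kappa\,(\kappa T^{1-1/p})^p\,\kappa^2m=4\kappa^{p+3}mT^{p-1}.$$
Both bounds on $N_0$ imply the claim. ∎

Define $\nu=\nu_k>0$ by

$$\nu^k(1+s\epsilon\nu)^{P-1}=m.\tag{5}$$

For $\epsilon\ge\Gamma$, step (A1) already gives an $\epsilon$-bracket.

**Theorem 1.** *Assume (E$_s$) or (C), and let $0<\epsilon<\Gamma$. For every $\rho\ge e^{2\kappa}$, the algorithm obtains an $\epsilon$-bracket within*
$$C\Big[\rho T_\epsilon+(mT_\epsilon^{P-1})^{1/(P+k-1)}\Big],\qquad T_\epsilon=\frac D{s\epsilon},\tag{6}$$
*minimizations. With $\rho=\max\{e^{2\kappa},1+s\epsilon\nu\}$, this number is at most*
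$$C\,\nu\,\frac{\log m}{\log(m/\nu^k)}.\tag{7}$$
*Under (C), the recorded point $\hat x$ is then an $\epsilon$-solution. The constants $C$ depend only on an upper bound for $\kappa$.*

**Proof.** A test ends with $\underline M\ge\tau$ or, by Lemma 2, with $\overline M\le e^\delta\tau$. Either outcome reduces $\log(\overline M/\underline M)$ from $3\delta$ to at most $2\delta$.

Hence at most $1+\log_{3/2}(\Gamma/\epsilon)$ tests begin before an $\epsilon$-bracket is obtained. Number them backwards from $j=0$. Test $j$ has $\delta>(\epsilon/3)(3/2)^j$, so its value of $T$ is at most $3T_\epsilon(2/3)^j$. Since
$$\frac{P-1}{P+k-1}\ge\frac1{2\kappa-1},$$
the two nonconstant terms of Lemma 4 sum geometrically to a bound of the form (6).

A run gives an $\epsilon$-bracket as soon as (3) holds with $2^{-j}\Gamma\le\epsilon$. Step (A1), the runs and the constant terms of Lemma 4 therefore contribute
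$$O\big((1+\log(\Gamma/\epsilon))^2\big)=O(\Gamma/\epsilon)$$
minimizations. As $\Gamma/\epsilon\le T_\epsilon\log\rho\le\rho T_\epsilon$, this proves (6). Under (C) we always have $M(\hat x)\le\overline M$.

To prove (7), note that $\nu>1$. Otherwise (5) would give $m\le e^{p\epsilon}$, contrary to $\epsilon<\Gamma$. Put $\rho_0=1+s\epsilon\nu$ and $\Lambda=\log m/\log(m/\nu^k)\ge1$. By (5),
$$(P-1)\log\rho_0=\log(m/\nu^k)\le\log m.$$
It follows that $\log(m\kappa\log\rho)\le C\log m$, and so
$$\rho T_\epsilon\le C\Lambda\nu\,\frac{\rho\log\rho_0}{(\rho_0-1)\log\rho}.$$
The last fraction is at most $2$ if $\rho=\rho_0$, and at most $e^{2\kappa}$ otherwise. Finally,
$$(mT_\epsilon^{P-1})^{1/(P+k-1)}=\big(\nu^k(\rho_0T_\epsilon)^{P-1}\big)^{1/(P+k-1)}\le\max\{\nu,\rho T_\epsilon\}.\qquad∎$$

## 6. Local results

In this section $x^*$ is a point satisfying (a) and (d), and $F^*=F(x^*)$. Put $h_i=f_i-F^*$ and
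$$\chi(h)=\frac{M^*}s\Big[\max\{1+h/M^*,0\}^s-1\Big].$$

**Lemma 5.** *There are $\bar\sigma,\mu>0$ and a closed ball $X_0\subseteq X$ centred at $x^*$, independent of $s$ and $\xi$, with the following property. Whenever $s\ge3/2$ and $(s-1)/M^*\ge\bar\sigma$,*
$$\sum_iu_i^*\chi(h_i(x))\ge\mu\|x-x^*\|^2\qquad(x\in X_0).\tag{8}$$
*In particular, $x^*$ solves (1) on $X_0$, and the inequality in (E$_s$) holds there.*

**Proof.** The function $Q=\sum_iu_i^*(h_i+\bar\sigma h_i^2/4)$ and its gradient vanish at $x^*$. Its Hessian there is
$$H+\frac{\bar\sigma}2\sum_iu_i^*\nabla f_i^*\nabla f_i^{*\mathrm T}.$$
By (d) and Finsler's lemma (compare [6, Lemma 1]), this is positive definite for large $\bar\sigma$. Choose $X_0$ so small that, on it, the $f_i$ are $C^2$, $Q\ge\mu\|x-x^*\|^2$, and $|h_i|\le1/\bar\sigma$ for $i\in B^*$.

For $0\le\bar\sigma h\le1$,
$$\chi'(h)\ge\Big(1+\frac{\bar\sigma h}{s-1}\Big)^{s-1}\ge(1+2\bar\sigma h)^{1/2}\ge1+\frac{\bar\sigma h}2.$$
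For $-1\le\bar\sigma h\le0$, we have $\chi'(h)\le e^{\bar\sigma h}\le1+\bar\sigma h/2$. Integrating from $0$ gives $\chi(h)\ge h+\bar\sigma h^2/4$ in both cases. ∎

If $p\ge2$ and $\sigma\ge2\bar\sigma$, one may take $s=(p+1)/2$, and then $\kappa\le4$.

**Theorem 2.** *Assume (a) and (d). Let $X=X_0$, $3/2\le s<p$ and $(s-1)/M^*\ge\bar\sigma$. Then Theorem 1 applies with $k=1$. Once an $\epsilon$-bracket with $s\epsilon\le1$ has been obtained,*
$$\|\hat x-x^*\|^2\le\frac{2M^*\epsilon}\mu,\qquad F(\hat x)-F^*\le\Big(2+\frac L\mu\Big)M^*\epsilon,$$
*where $L$ bounds the norms of the Hessians of the $f_i$ on $X_0$.*

**Proof.** The first claim follows from Lemma 5.

The recorded point is an average $\hat x=\sum_j\lambda_jx^j$, possibly of a single point, with $\sum_j\lambda_jg_i(x^j)^s\le\overline M^{\,s}$ for every $i$. Therefore
$$\sum_j\lambda_j\chi(h_i(x^j))\le\frac{M^*}s(e^{s\epsilon}-1)\le2M^*\epsilon.$$
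Averaging with $u^*$ and using (8) gives $\sum_j\lambda_j\|x^j-x^*\|^2\le2M^*\epsilon/\mu$, which implies the first estimate.

Since $f_i+\frac L2\|\cdot-x^*\|^2$ is convex on $X_0$,
$$h_i(\hat x)\le\sum_j\lambda_jh_i(x^j)+\frac L2\sum_j\lambda_j\|x^j-x^*\|^2.$$
The second estimate now follows from $h\le\chi(h)$. ∎

The next lemma is the estimate of [6, Theorem 2] in a small neighbourhood, with the inactive functions retained. It is proved by linearization, as in [6, 17].

**Lemma 6.** *Assume (a)–(d), and that either $X=X_0$ or (C) holds. There are $c_0$ and $\sigma_0\ge\max\{2\bar\sigma,2c_0\}$, independent of $p$ and $\xi$, with the following property. If $p\ge2$ and $\sigma\ge\sigma_0$, there is a neighbourhood $V$ of $u^*$ in $\mathcal S$, depending on $p$ and $\xi$, such that*
$$\|x-x^*\|+\|u^+-u^*\|\le\frac{c_0}\sigma\|u-u^*\|$$
*for every $u\in V$ and every minimizer $x$ of $U(\cdot,u)$.*

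**Proof.** By Lemma 5 with exponent $p$, $x^*$ is the only minimizer of $U(\cdot,u^*)$ on $X_0$. Hence the minimizers on $X_0$ tend to $x^*$ as $u\to u^*$. Under (C), once they are all interior to $X_0$, they are exactly the minimizers on $X$. Stationarity then gives $\sum_iu_i^+\nabla f_i(x)=0$.

Put $\Delta x=x-x^*$, $\Delta u=u-u^*$ and $\eta=u^+-u^*$. Let $\omega$ denote any term that is $o(\|\Delta x\|+\|\Delta u\|)$ for fixed $p$ and $\xi$. Define
$$\theta_i=(g_i(x^*)/M^*)^{p-1}\le e^{\sigma h_i(x^*)},\qquad \zeta=\sum_i\theta_i\Delta u_i.$$
Then $|\zeta|\le\|\Delta u\|_1$, and $\theta_i\le1/(\sigma|h_i(x^*)|)$ for $i\notin B^*$.

Expanding (2), the stationarity equation and the normalization gives
$$\begin{aligned}
&\eta_i=\theta_i\Delta u_i+\omega&&(i\notin B^*),\\
&\eta_i=\Delta u_i-u_i^*\zeta+\sigma u_i^*\nabla f_i^{*\mathrm T}\Delta x+\omega&&(i\in B^*),\\
&H\Delta x+\sum_i\eta_i\nabla f_i^*=\omega,\qquad\sum_i\eta_i=0.
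\end{aligned}$$

The linear map
$$(v,\eta_{B^*})\mapsto\Big(Hv+\sum_{i\in B^*}\eta_i\nabla f_i^*,\ \sum_{i\in B^*}\eta_i,\ (\nabla f_i^{*\mathrm T}v)_{i\in B^*}\Big)$$
is injective. Indeed, an element of its kernel has $v^{\mathrm T}Hv=0$. Then $v=0$ by (d), and $\eta_{B^*}=0$ by (b).

Dividing the second line of the expansion by $\sigma u_i^*$, which is positive by (c), we obtain
$$\|\Delta x\|+\|\eta\|\le\frac c\sigma(\|\eta\|+\|\Delta u\|)+\omega,$$
with $c$ independent of $p$ and $\xi$. Choose $V$ so that $|\omega|\le(c/\sigma)(\|\Delta x\|+\|\Delta u\|)$ on it. The claim follows with $c_0=4c$ for $\sigma\ge2c$. ∎

**Theorem 3.** *Assume (a)–(d), $p\ge2$ and $\sigma\ge\sigma_0$. Suppose that $X=X_0$ and $s=(p+1)/2$, or that (C) holds. Then Theorem 1 applies. Moreover, the algorithm either stops with $\underline M=\overline M=M^*$ or, after finitely many tests, enters a run that never ends. In that run $(x^j,u^j)\to(x^*,u^*)$, and for all large $j$,*
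$$\|x^j-x^*\|+\|u^{j+1}-u^*\|\le\frac{c_0}\sigma\|u^j-u^*\|.$$

**Proof.** Theorem 1 applies by Lemma 5 or by (C).

We first show that $\ell(u)\to M^*$ forces $u\to u^*$. The function $\ell$ is upper semicontinuous, so any limit point $u$ satisfies $M^*\le\ell(u)\le U(x^*,u)\le M^*$. Thus $u$ is supported on $B^*$, and $x^*$ minimizes $U(\cdot,u)$. It follows that $\sum_iu_i\nabla f_i^*=0$, and (b) gives $u=u^*$.

Suppose there are infinitely many tests. Then $\underline M\to M^*$, so $\hat u\to u^*$. By Lemma 6, a run started from $\hat u$ close to $u^*$ satisfies
$$\|x^j-x^*\|\le\|u^j-u^*\|\le2^{-j}\|\hat u-u^*\|.$$
The function $\log(M(x)/U(x,u))$ is Lipschitz near $(x^*,u^*)$ and vanishes there. So for $\hat u$ sufficiently close to $u^*$, (3) holds for every $j$. That run never ends, a contradiction.

In an endless run, (3) gives $\ell(u^j)\to M^*$. Hence $u^j\to u^*$, and Lemma 6 completes the proof. ∎

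## 7. Worst-case examples

A *weighting method* knows $m,p,\xi$ and $X$. It chooses weights $u^1,u^2,\dots\in\mathcal S$ adaptively. For each it receives a minimizer $x^r$ of $U(\cdot,u^r)$, not of its own choosing, and the values $f_i(x^r)$. It has no other access to the functions. Both the iteration of [6] with fixed $p,\xi$ and our algorithm are weighting methods.

The examples below use the resisting oracle and hidden ordering techniques of information-based complexity [16]. In both, $\xi=0$ and $N\ge1$. We shall use
$$\log\frac{1+6v}{1+3v}>\frac{3v}{1+6v}\ge v\qquad(0<v\le1/3).\tag{9}$$

### 7.1. Nonconvex problems

**Theorem 4.** *Let $s\epsilon\le1/3$ and $N\le\nu_1/6$. No deterministic weighting method making $N$ minimizations returns an $\epsilon$-bracket for every problem satisfying (E$_s$). This holds even for analytic functions on a simplex.*

**Proof.** Put $R=6Ns\epsilon$. By (5), $2N(1+R)^{P-1}\le m$.

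For $J\subseteq\{1,\dots,m\}$ with $|J|\in\{N,2N\}$, define vectors in $\mathbf R^m$ by
$$v_0=(1+R/|J|)\mathbf 1,\qquad v_j=\mathbf 1+Re_j\ \ (j\in J),\qquad v_j=(1+R)\mathbf 1\ \ (j\notin J),$$
where $e_j$ is the $j$th unit vector. On the unit simplex $X$ with coordinates $x_0,\dots,x_m$, let
$$y(x)=\sum_{j=0}^mx_jv_j+R(1-\|x\|^2)\mathbf 1,\qquad f_i=y_i^{1/s}.$$

If $x_j$ is a largest coordinate of $x$, then $1-\|x\|^2\ge1-x_j$, and so $y(x)\ge v_j$ componentwise. It therefore suffices to compare vertices. We find that $(M^*)^s=1+R/|J|$, and that (E$_s$) holds with $u^*$ uniform on $J$.

Answer query $r$ with the vertex $j_r$ whose weight $u_{j_r}^r$ is smallest, and with the values given by $\mathbf 1+Re_{j_r}$. If $j_r\in J$, the value of $U^p$ at this vertex is at most
$$1+\frac{PR(1+R)^{P-1}}m\le1+\frac{PR}{2N}\le(1+R/|J|)^P.$$
So this vertex is no worse than vertex $0$. By the choice of $j_r$, it is also no worse than any other vertex.

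The answers are thus valid for every $J$ containing $j_1,\dots,j_N$. Such sets exist with $|J|=N$ and with $|J|=2N$. They give $(M^*)^s=1+6s\epsilon$ and $1+3s\epsilon$, respectively. By (9), no $\epsilon$-bracket contains both optimal values. ∎

### 7.2. Convex problems

**Theorem 5.** *Let $s=1$, $\epsilon\le1/3$ and $N\le\nu_2/128$. For every randomized weighting method making $N$ minimizations, there is a problem with affine $f_i$ on a simplex for which the output fails to be an $\epsilon$-solution with probability greater than $1/2$.*

**Proof.** Put $K=64N$, $R=96N\epsilon$ and $\gamma=R/K^2$. By (5),
$$4K^2(1+R)^{p-1}\le m.\tag{10}$$
Let $\pi$ be a uniformly random permutation of $\{1,\dots,m\}$, and call $\pi(j)$ the rank of $j$. On $X=\mathcal S$ define
$$f_i(x)=1+\gamma\sum_j\pi(j)x_j+Rx_i.$$
Spreading $x$ uniformly over the first $K$ ranks gives $M^*\le1+\gamma K+R/K=1+3\epsilon$. The oracle returns the minimizer of least norm.

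Call $j$ *light* for $u$ if $u_j<4/m$. At most $m/4$ indices are not light. We claim that if $j$ is light, every minimizer is supported on the ranks at most $\pi(j)$.

To see this, put $z_i=u_if_i(x)^{p-1}$ and $Z=\sum_iz_i$. The ratio of any two of the $f_i(x)$ is at most $1+R$. By (10),
$$z_j/Z\le u_j(1+R)^{p-1}<K^{-2}.$$
If $x_l>0$ and $\pi(l)>\pi(j)$, moving mass from $l$ to $j$ changes $U^p/p$ at a rate at most $-\gamma Z+Rz_j<0$. This proves the claim.

At each query, reveal further indices in order of rank until a newly revealed one is light, or none remain. By the claim, the answer depends only on the indices revealed so far and their ranks. Given these, the remaining ranks are uniformly distributed.

While at most $m/2$ indices have been revealed, the next is light with conditional probability at least $1/2$. Also $8N\le m/2$. The probability that more than $8N$ indices are revealed in all is therefore at most the probability of fewer than $N$ heads in $8N$ fair tosses. By Chebyshev's inequality this is less than $1/4$.

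Condition on a history with at most $8N$ revealed indices and on the method's random choices. These determine its output $\hat x\in X$. There are two cases.

* If $\hat x$ puts mass at least $1/2$ on the revealed indices, then $F(\hat x)\ge1+R/(16N)=1+6\epsilon$.
* Otherwise, note that each unrevealed index has rank at most $m/16$ with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$, the unrevealed indices of such rank carry mass at most $1/4$. Then mass at least $1/4$ lies on ranks above $m/16$, and
$$F(\hat x)\ge1+\gamma m/64\ge1+R/16\ge1+6\epsilon.$$

By (9), the method fails with probability at least $9/16$. The same is then true for some fixed $\pi$. ∎

For $s\epsilon\le1/3$ and bounded $\kappa$, the bound (7) is thus within a constant factor of the lower bounds whenever $\nu^k\le m^{1-b}$ for a fixed $b>0$. This is uniform in $p$. For fixed exponents the result is explicit.

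**Corollary.** *Fix $p$, $s$ and $b>0$, and let $m^{b-1/k}\le s\epsilon\le1/3$. As $m\to\infty$, the least worst-case number of minimizations for a weighting method is:*

* *$\Theta\big((m\epsilon^{1-P})^{1/P}\big)$ for a deterministic $\epsilon$-bracket under (E$_s$);*
* *$\Theta\big((m\epsilon^{1-p})^{1/(p+1)}\big)$ for an $\epsilon$-solution under (C), whether found deterministically or with probability at least $1/2$.*

**Proof.** Let $\bar\nu=(m(s\epsilon)^{1-P})^{1/(P+k-1)}$. Then $s\epsilon\bar\nu\ge m^{kb/(P+k-1)}$, which is at least $2$ for large $m$. Hence (5) gives $\bar\nu/2\le\nu\le\bar\nu$.

Also $m/\nu^k\ge(s\epsilon\bar\nu)^{P-1}$ is at least a fixed positive power of $m$, so the logarithmic ratio in (7) is bounded. Apply Theorems 1, 4 and 5. ∎

## 8. Conclusions

With $p$ and $\xi<F^*$ fixed, a safeguard supplements the local estimate of [6] with a bound on the total number of minimizations. The bound is optimal for weighting methods in the ranges of the Corollary, and the ratio $c_0/\sigma$ is retained on nondegenerate problems.

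We have not treated levels above $F^*$ or the inexact minimizations of [6, Theorem 3]. For smaller $\epsilon$ than the Corollary allows, Theorem 1 still holds but need not be sharp. The lower bounds do not apply to methods that change $p$ or $\xi$ or that use derivatives in choosing the weights. Nor are they claimed for the subclass (a)–(d) or for unconstrained linear Chebyshev approximation. No numerical comparison has been made.
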